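\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Pb}{P}
\newcommand{\U}{\mathcal U}
\newcommand{\Uopt}{\U^{\mathrm{opt}}}
\newcommand{\R}{\mathbb R}
\newcommand{\Nor}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\title{On Optimal Selection from Rankings Alone\\ in the Presence of Implicit Bias and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the implicit variance model of Emelianov, Gast, Gummadi and Loiseau [\emph{EC '20}], two groups share a quality distribution but are scored with normal noise of different, unknown variances. For normal quality, they showed that demographic parity improves on picking the top scores in one stage, and they treated Bayesian-optimal selection as an unattainable benchmark. Parity uses only the ranking of the candidates and their group labels. We show that this information can suffice to attain the benchmark itself.

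We give a quota, computed from one labelled ranking, that is Bayesian-optimal in the large-pool limit for one- and two-stage selection. It is not told the quality distribution, the variances, the additive biases, or which group is noisier. Quality must be integrable, and two conditions must hold: (i) the biases are equal, or quality has all exponential moments; (ii) quality has no normal component, as is the case whenever it is nonnegative. Condition (ii) is not needed if the ratio of the variances is known, or for normal quality in one stage. It cannot be dropped in general, even if the scores are observed.

The result rests on an analysis of what a ranking reveals. We characterize exactly the patterns of representation that implicit variance can produce without bias. Under (i), we prove that the ranking separates bias from variance: in the limit it determines both score distributions up to a common affine map. Convex programming gives a finite-sample lower confidence bound on the bias, in units of the excess noise. The bound is valid for every quality distribution, and accurate to order $n^{-1/2}$ under an exponential moment condition.
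\end{abstract}

\section{Introduction}

\paragraph{Implicit bias and implicit variance in selection.}
An evaluator can misjudge a group in two ways. Its members may be scored too low, which is implicit bias, or scored with more noise than others, which is implicit variance. Kleinberg and Raghavan \cite{KR} showed that a quota can raise the quality of a selection under the first error. Emelianov et al.\ \cite{EGGL} showed the same for the second: with normal qualities and a single stage, demographic parity is at least as good as selecting the highest scores. Neither remedy requires knowing the size of the error.

\paragraph{The gap between fixed quotas and optimal selection.}
A fixed quota removes only part of the loss, and that part can be arbitrarily small (Section~\ref{sec:main}). Removing all of it appears to require the quality distribution and the noise variances. For this reason, Bayesian-optimal selection serves in \cite{EGGL} only as an upper bound. It is also unclear how one would know which of the two errors is at work, since both change the selection rates of the groups.

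\paragraph{The information contained in a ranking.}
Implicit assessments are rarely recorded on the scale of true quality. A committee produces an ordered list, and a test produces grades on a conventional scale. What can be relied on is the \emph{labelled ranking}: the sequence of group labels from the best-rated candidate to the worst. This is all that group-oblivious selection, the four-fifths rule and demographic parity use. It has no means or variances that one could compare, and it contains no observation of true quality. We ask: \emph{can a labelled ranking tell bias from variance, and can it tell which quota is optimal?}

\paragraph{Our model and overview of our results.}
We use the model of \cite{EGGL}, with the additive bias proposed in its last section. A candidate of group $G\in\{A,B\}$ and quality $W$ receives the score $W-\beta_G+\sigma_G\varepsilon$, where $\varepsilon$ is standard normal and $\sigma_A>\sigma_B$. The law of $W$ is common to the groups and belongs to no parametric family. Since a ranking has no units, we measure the bias by $b=(\beta_A-\beta_B)/\sqrt{\sigma_A^2-\sigma_B^2}$. A large ranking is summarized by the curve $R$, where $R(u)$ is the selection rate of $A$ at the cutoff that selects a fraction $u$ of $B$.

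We first determine what implicit variance can explain by itself. A strictly increasing curve arises without bias if and only if $\int_0^tR>t^2/2$ for $0<t<1$, with equality at $t=1$ (Theorem~\ref{thm:content}). We then show that $R$ determines $b$ and both score distributions, up to a common affine map, if $b=0$ or if $W$ has all exponential moments. Under a single exponential moment, whose exponent cannot be lowered, the truth is the unique least biased explanation of $R$ (Theorem~\ref{thm:ident}). The argument is quantitative. It gives a lower confidence bound on $b$ that is valid for every pool size and quality law. With a somewhat larger exponential moment, it recovers $b$, and the hidden scores of group $B$ in any fixed window, at rate $n^{-1/2}$ (Theorem~\ref{thm:est}).

Our main result (Theorem~\ref{thm:main}) turns this into a selection rule. A single quota, computed from the ranking that it is applied to, attains the Bayesian-optimal utility as the pool grows, in one or two stages. This holds, for example, for every bounded quality law with arbitrary biases, and for every integrable nonnegative quality law with equal biases. In these cases the numerical scores and the parameters of the model are asymptotically of no value to the decision maker.

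\paragraph{Related works.}
The journal version \cite{EGGL2} of \cite{EGGL} combines bias and variance for normal qualities. It studies a decision maker who ignores the parameters and one who is given them. Group-dependent precision goes back to Phelps \cite{Phelps}, and quotas against bias are studied further in \cite{CMV}. Empirical Bayes selection \cite{GK,CH} learns the quality law, but from numerical scores and with information on the variances. We know of no earlier result that attains the Bayesian optimum in this model from ranks with a nonparametric quality law.

That unequal variances can pass for bias is the Heckman--Siegelman critique of audit studies \cite{HS}. Neumark \cite{Neumark} answers it with covariates and a probit model. Bond and Lang \cite{BL} show how strongly group comparisons depend on the scale of a test. Our $R$ is a ROC curve, and for normal quality its identification is the classical binormal model \cite{DA}. Without some structure, a ROC curve does not identify latent variances \cite{RPM}. The structure used here is that one score law is a shifted normal convolution of the other.

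Two mathematical literatures are close to our proofs. The inequalities of Theorem~\ref{thm:content} are those of Landau \cite{Landau} and Moon \cite{Moon} for tournaments, extended to tournament limits by Th\"ornblad \cite{Th}. Their realization by paired-comparison models is known for finitely many players \cite{Joe,AK}; see \cite{CDS} for a related limit theorem on graphs. With bias, our equation describes a travelling wave of an integro-difference equation, and $b$ is its speed. Minimal speeds and uniqueness are classical for nonlinearities of prescribed shape and regularity \cite{Weinberger,Lui}, and exponential weights are familiar from the variational theory of fronts \cite{LMN,GR}. Our curves need not be smooth and may cross the diagonal many times. We therefore prove a comparison inequality that holds on any probability space, and in particular on the sample. Finally, identifying a noise variance by excluding normal components is known in deconvolution \cite{SVB}, and optimizing a functional over a confidence neighbourhood follows Donoho \cite{Donoho}.

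\section{The Model}

\subsection{Implicit bias and implicit variance}

There are $n_A=\lfloor p_An\rfloor$ candidates in group $A$ and $n_B=n-n_A$ in group $B$, where $0<p_A<1$ and $p_B=1-p_A$. Candidate $i$ of group $G_i$ has quality $W_i$ and score
\[
\hat W_i=W_i-\beta_{G_i}+\sigma_{G_i}\varepsilon_i .
\]
The $W_i$ are i.i.d., and the $\varepsilon_i$ are i.i.d.\ standard normal and independent of them. We name the groups so that $\sigma_A>\sigma_B\ge0$. If $\sigma_B=0$ we assume that $W$ has no atoms, so ties never occur. An \emph{instance} is a law for $W$ together with the biases and variances. For almost sure statements, the pools are initial segments of two infinite sequences of candidates.

With $s=\sqrt{\sigma_A^2-\sigma_B^2}$, put
\[
V=\frac{W-\beta_B}{s},\qquad \rho=\frac{\sigma_B}{s},\qquad b=\frac{\beta_A-\beta_B}{s}.
\]
We measure qualities and scores on this scale, which changes neither the ranking nor the comparison of algorithms. The scores of the two groups are then distributed as
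\[
X_B=Y:=V+\rho\varepsilon\qquad\text{and}\qquad X_A=Y-b+Z,
\]
where $Z$ is an independent standard normal variable. We write $\mu$ and $\nu$ for the laws of $V$ and $Y$.

The instance is \emph{unbiased} if $b=0$. It is \emph{light-tailed} if $\E e^{tW}<\infty$ for all real $t$; the same then holds for $Y$. We say that $W$ has \emph{no normal component} if its law is not the convolution of a probability law with a nondegenerate normal law. This is true whenever $W$ is bounded on one side.

\subsection{Selection problems and algorithms}

Fix $0<\alpha_2\le\alpha_1<1$. The decision maker shortlists $m_1=\lfloor\alpha_1n\rfloor$ candidates without seeing any true quality. The $m_2=\lfloor\alpha_2n\rfloor$ shortlisted candidates of highest true quality are then selected, and the utility is their average quality. One-stage selection is the case $\alpha_1=\alpha_2$.

Let $J$ be the interval of those $x=x_A\in[0,1]$ for which $x_B=(\alpha_1-p_Ax_A)/p_B\in[0,1]$. The \emph{quota} $x\in J$ shortlists the $xn_A+O(1)$ best-ranked $A$-candidates and fills the other places with the best-ranked $B$-candidates. In the limit, the qualities on its shortlist are described by the measure
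\[
\tau_x(\cdot)=\sum_Gp_G\Pb(V\in\cdot\,,\ X_G\text{ is in the top fraction $x_G$ of its law}),
\]
which has mass $\alpha_1$. Let $q_x(a)=\inf\{v:\tau_x(v,\infty)\le a\}$, and define
\[
\U(x)=\frac1{\alpha_2}\int_0^{\alpha_2}q_x(a)\,da,\qquad \Uopt=\max_{x\in J}\U(x).
\]
The following standard fact, proved in Appendix~\ref{app:bench}, shows that $\Uopt$ is the Bayesian-optimal utility.

\begin{proposition}\label{prop:bench}
Let $\E|W|<\infty$. Then $\U$ is continuous on $J$, and:
\begin{enumerate}
\item for any quotas $x_n$, which may depend on the data, the realized utility minus $\U(x_n)$ tends to $0$ almost surely and in mean;
\item any algorithm, even one that knows the instance and all the scores, has expected utility at most $\Uopt+o(1)$.
\end{enumerate}
\end{proposition}

\subsection{The labelled ranking for large $n$}

Let $S(\theta)=\Pb(Y>\theta)$ and $S_A(\theta)=\Pb(X_A>\theta)=\E\Phi(Y-\theta-b)$. For $0<u<1$ let $y(u)=\inf\{\theta:S(\theta)\le u\}$. The \emph{representation curve} of the instance is
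\[
R(u)=S_A(y(u)).
\]
It is strictly increasing and right-continuous. The variable $S(X_B)$ is uniform, and $S(X_A)$ has distribution function $R$ on $(0,1)$. So the law of the labelled ranking depends only on $R$. Conversely, $R$ can be read from the ranking as $n\to\infty$, by the Glivenko--Cantelli theorem.

For a measurable real function $z$ on a probability space and $c\in\R$, define
\[
T_cz(u)=\int\Phi\big(z(v)-z(u)-c\big)\,d\Pb(v).
\]
On $(0,1)$ with Lebesgue measure we have $R=T_by$. An \emph{explanation} of $R$ is a pair $(z,c)$ with $T_cz=R$ almost everywhere. We regard $z$ and $z+\text{constant}$ as the same function. Every instance with curve $R$ provides an explanation. Reading the ranking from the bottom up replaces $(Y,b)$ by $(-Y,-b)$, so we may often assume $b\ge0$.

\paragraph{Summary of the notation.} Table~\ref{tab} collects the main symbols.

\begin{table}[ht]
\centering
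\caption{Main notation.}\label{tab}
\begin{tabular}{ll}
\toprule
$V,\ \mu$ & normalized quality and its law\\
$Y,\ \nu,\ y$ & normalized $B$-score, its law and its upper quantile function\\
$b,\ \rho$ & bias against $A$ and noise of $B$, in units of the excess noise of $A$\\
$R$ & representation curve\\
$\U(x),\ \Uopt$ & limiting utility of quota $x$, and Bayesian-optimal utility\\
$\phi,\ \Phi$ & standard normal density and distribution function\\
\bottomrule
\end{tabular}
\end{table}

\section{Identification from the Ranking}

\subsection{Rankings that implicit variance can produce}

\begin{theorem}[Testable Content of Implicit Variance]\label{thm:content}
A strictly increasing, right-continuous function $R:(0,1)\to[0,1]$ is the representation curve of an unbiased instance if and only if
\begin{equation}\label{eq:landau}
\int_0^tR(u)\,du>\frac{t^2}2\quad(0<t<1),\qquad \int_0^1R(u)\,du=\frac12 .
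\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
If $R=T_0y$, the identity $\Phi(d)+\Phi(-d)=1$ gives
\begin{equation}\label{eq:slack}
\int_0^tR(u)\,du-\frac{t^2}2=\int_0^t\!\int_t^1\Phi\big(y(v)-y(u)\big)\,dv\,du,
\end{equation}
which proves necessity. For sufficiency we solve a discrete version of $T_0y=R$ by convex minimization and use \eqref{eq:slack} to pass to the limit. The full proof is in Appendix~\ref{app:content}.
\end{proof}

For normal quality, the noisier group is overrepresented exactly at budgets below one half \cite{EGGL}. In general the advantage can change sides any number of times. Indeed, one can take $R(u)=u+\ell'(u)$ for any smooth $\ell$ that is positive on $(0,1)$, vanishes with its derivative at both ends, and has $|\ell''|<1$. On the other hand, \eqref{eq:landau} forces $R(u)>u/2$. Variance alone never brings the selection rate of the noisier group down to half that of the other.

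\subsection{The ranking separates bias from variance}

Our main tool is the following inequality.

\begin{lemma}[Comparison of Explanations]\label{lem:comp}
Let $y,z$ be measurable real functions on a probability space. Let $b\ge0$, $c\le b$ and $\delta\ge0$, and suppose that $T_cz\le T_by+\delta$ almost everywhere.
\begin{enumerate}
\item Suppose that $M=\E e^{2by}<\infty$ and that $K=\{|y|\le L\}$ has probability at least $1/2$. Put
\[
\kappa(L)=e^{-2bL}\phi(2L+b+2),\qquad \Delta=16M\delta/\kappa(L).
\]
Then $\E[\one_K\min(1,|y-z-a|)]\le\Delta$ for some constant $a$. If also $c\ge0$ and $\Delta\le1/4$, then $b-c\le\Delta$.
\item If $\delta=0$ and $\E e^{by}<\infty$, then $y-z$ is constant almost everywhere and $c=b$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof Sketch]
Average $T_bz$ with the weight $e^{2by}$. A pair $u,v$ with $D=z(v)-z(u)$ contributes
\[
e^{2by(u)}\Phi(D-b)+e^{2by(v)}\Phi(-D-b).
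\]
This is the weighted error of a threshold test between two normal laws, and it is smallest at $D=y(v)-y(u)$. So the true scale minimizes the contributions of all pairs at once, and a scale that does almost as well must be close to it. For $b=0$ the minimum is not strict, which we remedy by restricting the weight to a level set of $y-z$. The full proof is in Appendix~\ref{app:comp}.
\end{proof}

\begin{theorem}[Identification]\label{thm:ident}
Let $R=T_by$ be the curve of an instance, and let $(z,c)$ be any explanation of $R$.
\begin{enumerate}
\item Both $b$ and $c$ have the sign of $\frac12-\int_0^1R$.
\item If $\E e^{bY}<\infty$, then $|c|\ge|b|$, with equality only if $(z,c)=(y,b)$.
\item If the instance is unbiased or light-tailed, then $(z,c)=(y,b)$.
\end{enumerate}
\end{theorem}

No assumption is made on the competing explanation. Under (3), the ranking thus determines both score distributions up to a common increasing affine map.

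\begin{proof}
For independent uniform $U,U'$ we have $\int_0^1R=\Pb(z(U)-z(U')+Z>c)$. The variable $z(U)-z(U')+Z$ is symmetric with a positive density, which gives (1). For (2), reverse the ranking if needed so that $b\ge0$. If $|c|\le b$, then Lemma~\ref{lem:comp}(2) gives $(z,c)=(y,b)$. The unbiased case of (3) follows from (1) and (2). In the light-tailed case it remains to exclude $c>b\ge0$. This is done by a maximum principle in Appendix~\ref{app:max}.
\end{proof}

Some condition on the tails is necessary, and the exponent in (2) cannot be lowered. The example is a ranking whose ratio of selection rates is $\gamma$ at every cutoff that leaves part of $B$ unselected. It is a classical travelling wave construction \cite{Weinberger}, given in Appendix~\ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Let $0<\gamma<1$ and $b_*=\sqrt{2\log(1/\gamma)}$. For every $b>b_*$, the curve $R(u)=\gamma u$ comes from an instance with bias $b$ and $S(\theta)\le e^{-\lambda\theta}$, where $\lambda=b-\sqrt{b^2-b_*^2}$. Hence, for every $0<a<1$, some instance with $\E e^{abY}<\infty$ is not the least biased explanation of its curve.
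\end{proposition}

\subsection{Estimation from a finite ranking}\label{sec:est}

Let $N=n_B$, and let $Y_1>\dots>Y_N$ be the hidden scores of the $B$-candidates. Let $r_j$ be the fraction of $A$-candidates ranked above the $j$-th of them. Given $0<\xi<1$, put
\[
\delta=\sqrt{\frac{\log(4/\xi)}{2n_A}}+\sqrt{\frac{\log(4/\xi)}{2n_B}}.
\]
For $c>0$, consider the following system in $z\in\R^N$:
\begin{equation}\label{eq:system}
\frac1N\sum_{i=1}^N\Phi(z_i-z_j-c)<r_j+2\delta\qquad(j=1,\dots,N).
\end{equation}
Its left side is $T_cz(j)$ for the uniform measure on $\{1,\dots,N\}$. A solution remains one when $c$ increases, and $z=0$ is a solution for large $c$. Let $\hat b$ be the infimum of the $c>0$ for which \eqref{eq:system} is solvable, and let $\hat z$ be any solution for $c=\hat b+\delta$.

\begin{theorem}[Recovering the Bias and the Scores]\label{thm:est}
For every instance and all $n_A,n_B\ge1$, the following hold together with probability at least $1-\xi$.
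\begin{enumerate}
\item $\hat b\le\max(b,0)$.
\item Suppose $b\ge0$. Let $L$ be any number such that at least half of the $Y_j$ lie in $[-L,L]$, and put $\Delta=\frac{64\,\delta}{\kappa(L)}\cdot\frac1N\sum_je^{2bY_j}$. Then for some constant $a$,
\[
\frac1N\sum_{j:\,|Y_j|\le L}\min\big(1,|\hat z_j+a-Y_j|\big)\le\Delta .
\]
If $\Delta\le1/4$, then also $b-\hat b\le\Delta$.
\end{enumerate}
If $\E e^{2bY}<\infty$, then $\Delta=O(n^{-1/2})$ almost surely for fixed $L$ and $\xi$.
\end{theorem}

\begin{proof}
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that the empirical distribution function of $k$ i.i.d.\ observations is uniformly within $t$ of the true one, except with probability at most $2e^{-2kt^2}$. So with probability at least $1-\xi$, the empirical survival functions $\hat S_A$ and $\hat S$ have uniform errors that sum to at most $\delta$. Write $\mathbf Y=(Y_j)_j$. Then
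\[
r_j=\hat S_A(Y_j),\qquad T_b\mathbf Y(j)=\E_Z\hat S(Y_j+b-Z),\qquad S_A(\theta)=\E_ZS(\theta+b-Z).
\]
It follows that $|T_b\mathbf Y(j)-r_j|\le\delta$ for all $j$. Thus $\mathbf Y$ solves \eqref{eq:system} for every $c>\max(b,0)$, which proves (1). Since $\Phi$ is $1$-Lipschitz,
\[
T_{\hat b}\hat z\le T_{\hat b+\delta}\hat z+\delta\le r+3\delta\le T_b\mathbf Y+4\delta .
\]
Now (2) is Lemma~\ref{lem:comp}(1) with $c=\hat b\in[0,b]$. The last claim follows from the law of large numbers.
\end{proof}

The estimator can be computed by bisection on $c$ and convex minimization. For $p,q\ge0$ let
\[
\Lambda_c(p,q)=\inf_{t\in\R}\{p\,\Phi(t-c)+q\,\Phi(-t-c)\}.
\]
This function is concave and positively homogeneous. For $p,q>0$ the infimum is attained at $t=\log(q/p)/(2c)$. In particular $\Lambda_c(1,1)=2\Phi(-c)$. Define the convex function
\[
F_c(\omega)=\sum_j\omega_j(r_j+2\delta)-\frac1{2N}\sum_{i,j}\Lambda_c(\omega_j,\omega_i).
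\]

\begin{proposition}
System \eqref{eq:system} is solvable if and only if the infimum of $F_c$ on the probability simplex is positive. In that case $F_c(\omega)-\sum_j\log\omega_j$ has a minimizer $\omega\in(0,\infty)^N$, and $z_j=(\log\omega_j)/(2c)$ is a solution.
\end{proposition}

\begin{proof}
Every $z$ satisfies $F_c(\omega)\ge\sum_j\omega_j(r_j+2\delta-T_cz(j))$, which gives necessity. If the infimum is positive, homogeneity shows that the penalized function tends to infinity at infinity and at the boundary of the orthant. So it has a minimizer. There, the envelope formula gives $r_j+2\delta-T_cz(j)=\partial_jF_c(\omega)=1/\omega_j>0$.
\end{proof}

\section{Optimal One- and Two-Stage Selection}

\subsection{The calibrated quota}

The algorithm receives the labelled ranking and $p_A,\alpha_1,\alpha_2$. Optionally it also receives the ratio of the smaller to the larger noise variance, which is equivalent to $\rho$. It uses $\xi=n^{-2}$ and $\eta_n=(\log n)^{-1/4}$. We write $d_{\mathrm L}$ for the L\'evy distance, which metrizes weak convergence.

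\paragraph{Step 1: recover the scale.}
Let each group in turn play the role of $A$. Read the ranking from the top down if the average of the $r_j$ is at most $1/2$, and from the bottom up otherwise. Compute $(\hat b,\hat z)$ as in Section~\ref{sec:est}. Keep the assignment of roles with the smaller $\hat b$. Let $\hat\nu$ be the empirical law of its $\hat z_j$, or of the $-\hat z_j$ if the ranking was reversed.

\paragraph{Step 2: remove the common noise.}
Call $(\mu',\rho')$ a \emph{fit} if $\mu'$ is a finitely supported law, $0<\rho'\le n$, and $d_{\mathrm L}(\mu'*\Nor(0,\rho'^2),\hat\nu)<\eta_n$. Fits exist: take $\mu'=\hat\nu$ and $\rho'$ small. Set a target $\rho_0$ as follows. If $\rho$ was supplied, $\rho_0=\rho$. Otherwise, $\rho_0=0$ if $\hat\nu$ is within $\eta_n$ of a normal law, and $\rho_0=n$ if it is not. Choose a fit $(\hat\mu,\hat\rho)$ that minimizes $|\hat\rho-\rho_0|$ up to an error $\eta_n$.

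\paragraph{Step 3: apply the best quota for the fit.}
Use a quota $\hat x$ that maximizes the function $\U$ computed from $(\hat\mu,\hat\rho)$. The bias does not enter $\U$, because it does not change the order within a group.

\subsection{The calibrated quota is Bayesian-optimal}\label{sec:main}

\begin{theorem}[Optimal Selection from the Ranking Alone]\label{thm:main}
Consider an instance with $\E|W|<\infty$ that is unbiased or light-tailed. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] $W$ has no normal component;
\item[(b)] $W$ is normal and there is one stage;
\item[(c)] the variance ratio is supplied.
\end{enumerate}
Then the utility of the calibrated quota converges to $\Uopt$, almost surely and in mean.
\end{theorem}

\begin{proof}[Proof Sketch]
With the roles of the groups exchanged, the ranking can only be explained with a larger bias, so Step 1 eventually finds the noisier group. By Theorem~\ref{thm:est}, a translate of $\hat\nu$ is then within $o(\eta_n)$ of $\nu$. Under (a), $\rho^2$ is the largest variance of a normal component of $\nu$, so Step 2 recovers $(\mu,\rho)$. The fitted law converges only weakly, and its moments may diverge. We therefore compare quotas by their regret against selection on true quality, which is controlled by the noise alone. The full proof is in Appendix~\ref{app:main}.
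\end{proof}

The theorem covers the normal one-stage model of \cite{EGGL}, and, in both one and two stages, the Pareto, uniform and Beta laws of its simulations. By Proposition~\ref{prop:bench}, on these instances the calibrated quota is asymptotically at least as good as every $\gamma$-rule of \cite{EGGL}. That family ranges from group-oblivious selection to demographic parity.

The difference can be the whole value of screening. Take one stage, $W\sim\Nor(0,1)$, no bias, $\sigma_B=0$ and $\alpha_1=p_B/2$. Selecting the better half of $B$ gives average quality $\sqrt{2/\pi}$. Every $\gamma$-rule has $x_B\le\alpha_1$, so in the limit $\sigma_A\to\infty$ its average quality is at most $2\phi(\Phi^{-1}(\alpha_1))$. This tends to $0$, the value of a lottery, as $p_B\to0$.

An assumption such as (a)--(c) is unavoidable, for a reason unrelated to the use of ranks.

\begin{proposition}\label{prop:imposs}
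Let $\alpha_1=\alpha_2\ne1/2$. There are two unbiased, light-tailed instances such that no algorithm that sees only the scores and labels has expected utility converging to $\Uopt$ on both.
\end{proposition}

\begin{proof}
In the first instance, $V$ is uniform on $\{-1,1\}$ and $\rho=1$. In the second, the quality is the score $Y$ of the first, and $\rho=0$. The score laws coincide. At scores $\theta_A$ and $\theta_B$, the posterior mean qualities are $\tanh(\theta_A/2)$ and $\tanh\theta_B$ in the first instance. In the second they are $(\theta_A+\tanh(\theta_A/2))/2$ and $\theta_B$. Each instance has a unique optimal quota, whose cutoffs equate the two posterior means. Both equations hold only at $\theta_A=\theta_B=0$, that is, for $\alpha_1=1/2$. Hence $\max(\U_1+\U_2)<\max\U_1+\max\U_2$. Apply inequality \eqref{eq:index} below to the sum of the posterior means of the two instances. It shows that the two expected utilities of any algorithm sum to at most $\max(\U_1+\U_2)+o(1)$.
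\end{proof}

\section{Discussion and Extensions}

The excess noise of one group gives a ranking a unit of length, because the extent to which the groups mix along the list shows how far apart its positions are. Under the conditions above, this is enough to measure bias and to select optimally. Several questions remain open.

\paragraph{Rates.}
Theorem~\ref{thm:est} has a parametric rate, but Theorem~\ref{thm:main} is a consistency result. Its second step is a deconvolution, which may converge very slowly when $\rho$ is unknown. We claim no rate or running time for that step, and we have not tested the algorithm numerically.

\paragraph{Heavy tails combined with bias.}
If the algorithm is told which group is noisier, the proof of Theorem~\ref{thm:main} needs only $\E e^{2bY}<\infty$ in place of ``unbiased or light-tailed''. A heavy upper tail together with a bias against the noisier group is not covered. There, $\hat b$ remains a valid lower bound, but by Proposition~\ref{prop:sharp} the bias need not be identified.

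\paragraph{The modelling assumptions.}
As in \cite{EGGL}, the noise is normal and the groups share one quality law. The second assumption matters when $b$ is interpreted. A true shift between the quality laws would produce the same rankings as a bias, and the same scores too. Telling them apart requires observations of true quality.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

We use the following observation twice, here and in Appendix~\ref{app:main}.

\medskip
\noindent$(*)$ \emph{Suppose that in each group a sequence of joint laws of quality and score converges weakly to the law of $(V,X_G)$, and that the selected top fractions converge to $x_G$. Then the quality measures of the shortlists converge weakly to $\tau_x$.}
\medskip

To see this, choose $\theta\in[-\infty,\infty]$ with $\Pb(X_G>\theta)=x_G$. The set $\{X_G>\theta\}$ is a continuity set, since $X_G$ has no atoms. This set and the selected top fraction are nested, and their masses have the same limit. So they differ by a vanishing mass.

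Weak convergence of the shortlist measures implies almost everywhere convergence of their quantile functions. If $|v|$ is uniformly integrable under these measures, the utilities converge too. Since $\tau_x\le\mu$, this proves that $\U$ is continuous.

Almost surely, the empirical joint laws converge weakly and $|v|$ is uniformly integrable under the empirical quality laws, by the law of large numbers. On that event, along any subsequence with $x_n\to x$, both the realized utility and $\U(x_n)$ tend to $\U(x)$. Compactness of $J$ gives the almost sure part of (1). The realized utility is at most $\sum_i|V_i|/m_2$ in absolute value. These bounds are uniformly integrable, so the convergence also holds in mean.

For (2), let $e_A,e_B$ be nondecreasing functions with $e_G(X_G)$ integrable. For any $\lambda$, the sum of $e_{G_i}(X_i)$ over any shortlist is at most $m_1\lambda+\sum_{i\le n}(e_{G_i}(X_i)-\lambda)^+$. Take for $\lambda$ an upper $\alpha_1$-quantile of the pooled law of $e_G(X_G)$. Then some $x\in J$ satisfies $\Pb(e_G(X_G)>\lambda)\le x_G\le\Pb(e_G(X_G)\ge\lambda)$ in both groups. For this $x$, the quantity $\alpha_1\lambda+\sum_Gp_G\E(e_G(X_G)-\lambda)^+$ equals the sum being maximized in \eqref{eq:index}. Therefore
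\begin{equation}\label{eq:index}
\limsup_n\frac1n\E\sum_{i\text{ shortlisted}}e_{G_i}(X_i)\le\max_{x\in J}\sum_Gp_G\E\big[e_G(X_G);\,X_G\text{ in the top fraction }x_G\big].
\end{equation}

For any $t$, the total quality of the final selection is at most $m_2t+\sum_{i\text{ shortlisted}}(V_i-t)^+$. The function $e_G(\theta)=\E[(V-t)^+\mid X_G=\theta]$ is nondecreasing, by the monotone likelihood ratio of normal noise (or trivially, if there is no noise). Conditioning on the scores and using \eqref{eq:index}, the expected utility is at most $\max_xH(x,t)+o(1)$, where
\[
H(x,t)=t+\frac1{\alpha_2}\int(v-t)^+\,d\tau_x(v).
\]
The function $H$ is continuous and convex in $t$. It is concave in $x$, because the $e_G$ are nondecreasing. As $J$ is compact, the minimax theorem gives $\inf_t\max_xH=\max_x\inf_tH$. Finally $\inf_tH(x,t)=\U(x)$: take $t=q_x(\alpha_2)$ if $\alpha_2<\alpha_1$, and $t\to-\infty$ otherwise.\qed

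\subsection{Proof of Theorem~\ref{thm:content}}\label{app:content}

Only sufficiency remains. Put $\ell(t)=\int_0^tR-t^2/2$. For $N\ge2$ let $r_j=N\int_{(j-1)/N}^{j/N}R$, and consider
\[
F(z)=\sum_j\Big(r_j-\frac12\Big)z_j+\frac1{4N}\sum_{i,j}\E|z_i-z_j+Z|,\qquad z\in\R^N.
\]
Since $\sum_jr_j=N/2$, adding a constant to $z$ does not change $F$. Let $k(t)$ be the number of indices with $z_j>t$. Using $\E|d+Z|\ge|d|$, integrating over level sets, and using that $r_j$ increases with $j$, we get
\[
F(z)\ge\int_{\min z}^{\max z}\Big(\sum_{j:\,z_j>t}r_j-\frac{k(t)^2}{2N}\Big)dt
\ge(\max z-\min z)\,N\min_{0<k<N}\ell(k/N).
\]
By \eqref{eq:landau} the last minimum is positive, so $F$ has a minimizer $z$. At this point
\[
0=\partial_jF(z)=r_j-\frac1N\sum_i\Phi(z_i-z_j).
\]
In particular $z_1>\dots>z_N$. Let $y_N$ be the step function equal to $z_j$ on the $j$-th interval, normalized by $y_N(1/2)=0$. Then $R_N=T_0y_N$ is the step function with values $r_j$. So $R_N\to R$ almost everywhere, and $\ell_N(t)=\int_0^tR_N-t^2/2$ converges uniformly to $\ell$.

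Fix $0<a<1/2$. There is $\epsilon>0$ such that $\ell_N\ge3\epsilon$ on $[a,1-a]$ for large $N$. Choose $C$ with $\Phi(-C)\le\epsilon$, and let $t\in[a,1-a]$. Note that $t\ge\ell_N(t)>\epsilon$. If $y_N(t-\epsilon)-y_N(t)>C$, then \eqref{eq:slack} gives $\ell_N(t)\le\Phi(-C)+\epsilon\le2\epsilon$, a contradiction. Chaining these bounds gives $y_N(a)-y_N(1-a)\le C(1+1/\epsilon)$.

The $y_N$ are thus locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a finite nonincreasing function $y$. Dominated convergence gives $T_0y=R$ almost everywhere. Replacing $y$ by its right-continuous version gives equality everywhere. Since $R$ is strictly increasing, $y$ is strictly decreasing, so $W=y(U)$ has no atoms for uniform $U$. The unbiased instance with this quality, $\sigma_B=0$ and $\sigma_A=1$ has curve $R$.\qed

\subsection{Proof of Lemma~\ref{lem:comp}}\label{app:comp}

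Let $h=y-z$. For independent points $u,v$ write $d=y(v)-y(u)$ and $D=z(v)-z(u)$, so that $D-d=h(u)-h(v)$. For a weight $\omega\ge0$ define
\[
\Pi_\omega(u,v)=\omega(u)\big[\Phi(D-b)-\Phi(d-b)\big]+\omega(v)\big[\Phi(-D-b)-\Phi(-d-b)\big].
\]
We have $T_bz\le T_cz\le T_by+\delta$. So for integrable $\omega$, symmetry in $u$ and $v$ gives
\begin{equation}\label{eq:sym}
\E\Pi_\omega=2\E\big[\omega\,(T_bz-T_by)\big]\le2\delta\E\omega .
\end{equation}

Take $\omega=\chi e^{2by}$, where $\chi$ is one of $1$, $\one\{h>a\}$ and $\one\{h\ge a\}$. Since $\phi(t+b)=e^{-2bt}\phi(t-b)$,
\[
\Pi_\omega(u,v)=e^{2by(u)}\int_d^D\phi(t-b)\big[\chi(u)-\chi(v)e^{2b(d-t)}\big]\,dt .
\]
If $D>d$, then $\chi(u)\ge\chi(v)$ and $e^{2b(d-t)}\le1$ on the range of integration. If $D<d$, both inequalities are reversed, and so is the orientation of the integral. In all cases,
\begin{equation}\label{eq:pair}
\Pi_\omega(u,v)\ge e^{2by(u)}\big(\chi(u)-\chi(v)\big)\big(\Phi(D-b)-\Phi(d-b)\big)\ge0 .
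\end{equation}

\emph{Part (1).} Write $\kappa=\kappa(L)$. If $u,v\in K$, $\chi(u)=1$ and $\chi(v)=0$, then $|d-b|\le2L+b$, and \eqref{eq:pair} gives
\[
\Pi_\omega(u,v)\ge\kappa\min\big(1,h(u)-h(v)\big).
\]
Let $a$ be a median of $h$ conditional on $K$. Then $K\cap\{h\le a\}$ and $K\cap\{h\ge a\}$ both have probability at least $1/4$. Applying \eqref{eq:sym} with $\chi=\one\{h>a\}$ and with $\chi=\one\{h\ge a\}$ gives, respectively,
\[
\frac\kappa4\E\big[\one_K\min(1,(h-a)^+)\big]\le2M\delta,\qquad
\frac\kappa4\E\big[\one_K\min(1,(a-h)^+)\big]\le2M\delta .
\]
Their sum is the first claim.

Now let $0\le c\le b$ and $\Delta\le1/4$. The set $K'=K\cap\{|h-a|<1\}$ has probability at least $1/4$. With $\chi=1$, \eqref{eq:sym} and \eqref{eq:pair} show that $\E[e^{2by}(T_bz-T_by)]\ge0$. Hence
\[
\E\big[e^{2by}(T_cz-T_bz)\big]\le M\delta .
\]
The left side is the expectation of $e^{2by(u)}[\Phi(D-c)-\Phi(D-b)]\ge0$. For $u,v\in K'$ we have $|D|\le2L+2$, so this quantity is at least $\kappa(b-c)$. Therefore $\kappa(b-c)/16\le M\delta$.

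\emph{Part (2).} With $\delta=0$, \eqref{eq:sym} gives $\E\Pi_{\min(\omega,k)}\le0$ for every $k$. The Chernoff bound gives $\Phi(t-b)\le e^{bt}$ for all $t$, so
\[
\Pi_{\min(\omega,k)}\ge-e^{2by(u)}\Phi(d-b)-e^{2by(v)}\Phi(-d-b)\ge-2e^{by(u)}e^{by(v)} .
\]
The right side is integrable. By Fatou's lemma, $\E\Pi_\omega\le0$. The argument of part (1), with $0$ in place of $M\delta$, shows that $h$ is constant almost everywhere on $K$. Letting $L\to\infty$, it is constant almost everywhere. Then $T_cy=T_cz\le T_by$, which forces $c\ge b$.\qed

\subsection{End of the proof of Theorem~\ref{thm:ident}}\label{app:max}

Let the instance be light-tailed, and suppose that $(z,c)$ is an explanation with $c>b$. Both $S_A$ and $\tilde S(t)=\int_0^1\Phi(z(v)-t-c)\,dv$ are continuous decreasing bijections from $\R$ to $(0,1)$. So $g=\tilde S^{-1}\circ S_A$ is continuous and increasing. From $\tilde S(z(u))=R(u)=S_A(y(u))$ we get $z=g\circ y$ almost everywhere. Consequently
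\begin{equation}\label{eq:conj}
\E\Phi\big(g(Y)-g(\theta)-c\big)=\E\Phi(Y-\theta-b)\qquad\text{for all }\theta\in\R .
\end{equation}

Let $k(t)=\Phi(t-b)-\Phi(t-c)=\Phi(c-t)-\Phi(b-t)>0$. As $\Phi$ is log-concave, $\Phi(c-t)/\Phi(b-t)$ increases in $t$ and $\Phi(t-b)/\Phi(t-c)$ decreases. Both ratios exceed $1$. So there is $\epsilon>0$ such that
\begin{equation}\label{eq:k}
k(t)\ge2\epsilon\,\Phi(b-t)\quad(t\ge-1),\qquad k(t)\ge2\epsilon\,\Phi(t-c)\quad(t\le1).
\end{equation}

There are arbitrarily large $\theta_+$ with
\[
\Pb(Y>\theta_+)\le\epsilon\Pb(\theta_+-1<Y\le\theta_+).
\]
Otherwise $S(\theta)>\frac{\epsilon}{1+\epsilon}S(\theta-1)$ for all large $\theta$, and some exponential moment of $Y$ would be infinite. In the same way, there are arbitrarily negative $\theta_-$ with $\Pb(Y<\theta_-)\le\epsilon\Pb(\theta_-\le Y<\theta_-+1)$. Choose them so that $I=[\theta_-,\theta_+]$ has length greater than $2$ and $\Pb(Y\in I)>0$.

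Let $\theta^*$ maximize $g(\theta)-\theta$ on $I$. If $Y\in I$, then $g(Y)-g(\theta^*)\le Y-\theta^*$. If $Y<\theta_-$, then $g(Y)-g(\theta^*)\le\theta_--\theta^*$, because $g$ is increasing. If $Y>\theta_+$ we use only $\Phi\le1$. Inserting these bounds in \eqref{eq:conj} at $\theta^*$ gives
\[
\E[k(Y-\theta^*);\,Y\in I]\le\Pb(Y>\theta_+)\,\Phi(b+\theta^*-\theta_+)+\Pb(Y<\theta_-)\,\Phi(\theta_--\theta^*-c).
\]
By \eqref{eq:k}, $k(Y-\theta^*)\ge2\epsilon\Phi(b+\theta^*-\theta_+)$ when $\theta_+-1<Y\le\theta_+$. Likewise $k(Y-\theta^*)\ge2\epsilon\Phi(\theta_--\theta^*-c)$ when $\theta_-\le Y<\theta_-+1$. These two intervals are disjoint subsets of $I$. By the choice of $\theta_\pm$, the right side is therefore at most half of the left side. The left side is positive, a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Consider the order-preserving map $\Gamma f(\theta)=\min\{1,\gamma^{-1}\E f(\theta+b-Z)\}$. Before the minimum is taken, it multiplies $e^{-t\theta}$ by $\exp(b_*^2/2-bt+t^2/2)$. This factor equals $1$ at $t=\lambda$ and is less than $1$ at $t=b$. So the functions
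\[
f_+(\theta)=\min(1,e^{-\lambda\theta}),\qquad f_-(\theta)=(e^{-\lambda\theta}-e^{-b\theta})^+
\]
satisfy $f_-\le\Gamma f_-\le\Gamma f_+\le f_+$. The iterates $\Gamma^kf_+$ decrease to a nonincreasing fixed point $S$ with $f_-\le S\le f_+$. It is continuous because $S=\Gamma S$. Its limit $l$ at $-\infty$ is positive and satisfies $l=\min(1,l/\gamma)$, so $l=1$.

Thus $S$ is the survival function of an atomless variable $Y$. For the instance with $V=Y$, $\rho=0$ and bias $b$, the fixed point equation reads $S=\min(1,S_A/\gamma)$. Hence $R(u)=\gamma u$. Every $b'\in(b_*,b)$ gives a less biased explanation, and $\lambda/b\to1$ as $b\downarrow b_*$. This proves the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $W$ is constant there is nothing to prove, so assume that it is not. Since $\xi=n^{-2}$ is summable, almost surely the event in the proof of Theorem~\ref{thm:est} holds for all large $n$. That event is unchanged when the ranking is reversed. We fix an outcome on which this holds, as well as the laws of large numbers used below.

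\paragraph{The scale is recovered when the roles are correct.}
The average of the $r_j$ tends to $\int_0^1R$. If $b\ne0$, Theorem~\ref{thm:ident}(1) shows that the ranking is eventually read in the direction in which the bias is positive. If $b=0$, Theorem~\ref{thm:est} applies in both directions. In either case $\E e^{2bY}<\infty$.

Apply Theorem~\ref{thm:est} with $L=(\log n)^{1/3}$. Then $\kappa(L)=n^{-o(1)}$ and $\Delta=n^{-1/2+o(1)}$, so $\hat b\to|b|$. After undoing any reversal, the fraction of indices with $|\hat z_j+a-Y_j|>\sqrt\Delta$ is at most
\[
\sqrt\Delta+\frac1{NL}\sum_j|Y_j|=O(1/L).
\]
The empirical law of the $Y_j$ is within $\delta$ of $\nu$. So, for a suitable translate of $\hat\nu$,
\begin{equation}\label{eq:nu}
d_{\mathrm L}(\hat\nu,\nu)=O\big((\log n)^{-1/3}\big)=o(\eta_n).
\end{equation}
Translating $\hat\nu$ translates the fits, and translating a fit adds a constant to its utility function. We may therefore assume that $\hat\nu$ itself satisfies \eqref{eq:nu}.

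\paragraph{The correct roles are chosen.}
Let $\hat b'$ be the estimate with the roles exchanged. We show that $\liminf\hat b'>|b|$. Suppose instead that $\hat b'\to c\le|b|$ along a subsequence on which the direction of reading is fixed. The hypotheses are invariant under reversal, so assume that it is top down.

Now $N=n_A$, and $r_j$ is the fraction of $B$-candidates above the $j$-th $A$-candidate. Let $z$ solve \eqref{eq:system} for $c_n=\hat b'+\delta$. Sum the first $k$ inequalities and keep only the terms with $i\le k$. Since $\Lambda_{c_n}(1,1)=2\Phi(-c_n)$,
\[
\frac1N\sum_{j\le k}(r_j+2\delta)\ge\Phi(-c_n)\frac{k^2}{N^2}.
\]
Take for $k$ the number of $A$-scores above $\theta$ and pass to the limit. With $X_A$ and $X_B$ now independent,
\begin{equation}\label{eq:wrong}
\Pb(X_B>X_A>\theta)\ge\Phi(-c)\,S_A(\theta)^2\qquad\text{for all }\theta .
\end{equation}

If $b=0$, then $c=0$. Choose $\theta$ with $0<S(\theta)<1$. By \eqref{eq:landau}, $\Pb(X_A>X_B>\theta)=\int_0^{S(\theta)}R>S(\theta)^2/2$. Adding \eqref{eq:wrong} gives $S(\theta)S_A(\theta)>(S(\theta)^2+S_A(\theta)^2)/2$, which is impossible.

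If the instance is light-tailed, bound the left side of \eqref{eq:wrong} by $S(\theta)S_A(\theta)$. For all $\theta$ this gives
\[
S(\theta)\ge\Phi(-c)\,S_A(\theta)\ge\Phi(-c)\,\Phi(-1-b)\,S(\theta-1).
\]
Then some exponential moment of $Y$ is infinite, again a contradiction. So Step 1 eventually keeps the correct roles.

\paragraph{The fit converges.}
By \eqref{eq:nu}, $\hat\mu*\Nor(0,\hat\rho^2)\to\nu$ weakly. These convolutions have densities bounded by $1/\hat\rho$, so $\hat\rho$ is bounded. Each tail of $\hat\mu$ is at most twice the corresponding tail of the convolution, so the laws $\hat\mu$ are tight. Every limit point $(\mu',\rho')$ satisfies
\begin{equation}\label{eq:decomp}
\mu'*\Nor(0,\rho'^2)=\nu=\mu*\Nor(0,\rho^2).
\end{equation}
Finitely supported laws are dense. So by \eqref{eq:nu}, for each large $n$ there are fits whose noise level is arbitrarily close to $\rho$.

In case (c) it follows that $\hat\rho\to\rho$. Dividing characteristic functions in \eqref{eq:decomp} gives $\hat\mu\to\mu$.

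Suppose next that $\rho$ is not supplied and that (a) holds. Then $\nu$ is not normal, since otherwise $V$ would be normal or constant. Weak limits of normal laws are normal or degenerate, so $\nu$ is at positive distance from the normal laws. The target is thus eventually $\rho_0=n$, and $\hat\rho\ge\rho-\eta_n$. Every limit point has $\rho'\ge\rho$, and \eqref{eq:decomp} gives $\mu=\mu'*\Nor(0,\rho'^2-\rho^2)$. By (a), $\rho'=\rho$ and $\mu'=\mu$.

Finally, suppose that $\rho$ is not supplied and that (b) holds. Then $\nu$ is normal, the target is eventually $0$, and $(\hat\mu,\hat\rho)\to(\nu,0)$. This limit is the instance whose quality is $Y$. The conditional mean $\E[V\mid Y,Z]$ is an increasing affine function of $Y$. So the one-stage utility of the true instance is an increasing affine function of that of the limit instance, and the two have the same optimal quotas.

\paragraph{The quota converges.}
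It remains to show that if the fits converge to an instance $(\mu,\rho)$ with integrable quality, then every limit point of $\hat x$ is optimal for that instance. Define the regret
\[
\mathcal R(x)=\int_{\R}\Big[\min\{\alpha_2,\mu(v,\infty)\}-\min\{\alpha_2,\tau_x(v,\infty)\}\Big]\,dv .
\]
The integrand is nonnegative, because $\tau_x\le\mu$. By Fubini's theorem, $\mathcal R(x)+\alpha_2\U(x)$ is the integral of the upper quantile function of $\mu$ over $(0,\alpha_2)$, which does not depend on $x$. So maximizing $\U$ is the same as minimizing $\mathcal R$. Let $\mathcal R_n$ be the regret for the $n$-th fit.

If $x_n\to x$, then by $(*)$ the integrand of $\mathcal R_n(x_n)$ converges almost everywhere to that of $\mathcal R(x)$. Fatou's lemma gives
\begin{equation}\label{eq:lsc}
\mathcal R(x)\le\liminf_n\mathcal R_n(x_n).
\end{equation}

Now fix $x$ in the interior of $J$, so that $0<x_A,x_B<1$. Take the fitted instances to be unbiased. Their score laws are tight, so the cutoffs of quota $x$ lie in a fixed interval $[-\Theta,\Theta]$. Their noise levels are at most a fixed $\Sigma$.
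\begin{itemize}
\item For $v>\Theta$, the integrand is at most the probability of having quality above $v$ and not being shortlisted. This is at most $\Phi((\Theta-v)/\Sigma)$.
\item For $v<-\Theta$, since $\alpha_2\le\alpha_1$, the integrand is at most the probability of having quality at most $v$ and being shortlisted. This is at most $\Phi((\Theta+v)/\Sigma)$.
\item For $|v|\le\Theta$, the integrand is at most $1$.
\end{itemize}
By dominated convergence, $\mathcal R_n(x)\to\mathcal R(x)$.

Let $\bar x$ be a limit point of $\hat x$. Since $\mathcal R_n(\hat x)\le\mathcal R_n(x)$, \eqref{eq:lsc} gives $\mathcal R(\bar x)\le\mathcal R(x)$ for every interior $x$. By continuity this extends to all of $J$. So every limit point of $\hat x$ is optimal, and $\U(\hat x)\to\Uopt$ almost surely. As $\U$ is bounded, Proposition~\ref{prop:bench}(1) completes the proof.\qed

\end{document}
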